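\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vol}{\varphi}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title[Row-sparse generalized inverses by elimination]{Row-sparse
generalized inverses by elimination: a short proof of the local-search
guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Generalized inverse, row sparsity, 2,1-norm, local search,
orthogonal projector}

\begin{document}

\begin{abstract}
For a rank-$r$ matrix $A$, Fampa and Lee proved that $k\ge r$ columns whose
squared volume is locally maximal, up to a factor $1+\epsilon$, index the
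rows of an ah-symmetric reflexive generalized inverse with $2{,}1$-norm at
most $\sqrt{k(r+\epsilon k)/(k-r+1)}$ times the minimum. We give a short,
self-contained proof. Each unwanted row of an arbitrary generalized inverse
is cleared with a null vector of $A$. That vector is a scaled column of an
orthogonal projector, and the trace of the projector bounds its length.
Conic duality, the structure theory of generalized inverses, and the
Sherman--Morrison formula are not needed. We also show that for $k<2r$ a
closed-form inverse meets the guarantee, and that for $\epsilon=0$ the
factor is sharp for infinitely many ranks $r$ with $k\ge2r$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. Three of the four equations by
which Penrose \cite{Penrose} characterized the pseudoinverse $A^\dagger$ are
\[
  \text{(P1)}\ AHA=A,\qquad
  \text{(P2)}\ HAH=H,\qquad
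  \text{(P3)}\ (AH)^\top=AH.
\]
A solution $H$ of (P1) is a \emph{generalized inverse}; (P2) makes it
\emph{reflexive}, and (P3) makes it \emph{ah-symmetric}. Under (P1) and
(P3), $Hb$ is a least-squares solution of $Ax=b$, and each zero row of $H$
removes a variable from that solution. One therefore wants $H$ to have few
nonzero rows and also a small $2{,}1$-norm, the sum of the Euclidean lengths
of its rows.

Xu, Fampa, Lee, and Ponte \cite{XFLP} chose exactly $r$ rows by a
determinant local search, and \cite[Theorem~11]{PFLX25} shows that an exact
local optimum is within a factor $r$ of the minimum $2{,}1$-norm. The main
theorem of Fampa and Lee \cite[Theorem~9]{FL} covers any number $k\ge r$ of
rows and any swap tolerance $1+\epsilon$, with the factor
\begin{equation}\label{eq:gamma}
  \gamma:=\sqrt{\frac{k(r+\epsilon k)}{k-r+1}}\ \ge1 .
\end{equation}

Theirs is the only earlier proof of this theorem that we know. It has three
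stages.
\begin{itemize}
\item \emph{Reduction.} Two results of \cite{PFLX24}, a parametrization of
  generalized inverses and a theorem on the structure of $2{,}1$-norm
  minimizers, turn the problem into one about right inverses.
\item \emph{Duality.} The restricted and unrestricted problems are both
  dualized. Strong conic duality supplies an optimal solution of the first
  dual, which is scaled until it is feasible for the second.
\item \emph{Leverage scores.} The scaling is bounded by comparing leverage
  scores before and after a column is added. This uses the
  Sherman--Morrison formula, two determinant updates, and the choice of a
  column of small leverage.
\end{itemize}

\medskip\noindent\textbf{Contribution.} Our purpose is to simplify this
proof.
\begin{enumerate}
\item A \emph{direct proof} (Lemma~\ref{lem:null} and
  Theorem~\ref{thm:main}), with the same hypotheses, factor, and benchmark.
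  The first stage becomes a cancellation, the second becomes the
  subtraction~\eqref{eq:elim}, and the third becomes the
  trace inequality~\eqref{eq:trace}. Besides the Cauchy--Schwarz and
  triangle inequalities, the only tool is the determinant of a rank-one
  update, used once.
\item Two \emph{by-products} (Section~\ref{sec:by}), on which the proof does
  not depend. For $k<2r$, the pseudoinverse of the chosen columns meets the
  guarantee for every row norm, even against ah-symmetric generalized
  inverses that are not reflexive. This answers, in that range, the question
  in \cite[Remark~25]{FL}. Also, the $2{,}1$-norm loss can be of order
  $\sqrt r$ when $k\ge2r$, which answers the closing question of \cite{FL}.
\end{enumerate}

\medskip\noindent\textbf{What is borrowed and what is new.}
Theorem~\ref{thm:main} is due to Fampa and Lee, as is the plan of expressing
each omitted column through the chosen ones with small coefficients. The
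inequality in Lemma~\ref{lem:null} is also known. For $\epsilon=0$, see
Mikhalev and Oseledets \cite[Theorem~4.2]{MO}, who combine a determinant
update with a Cauchy--Binet double count, and Madan, Singh, Tantipongpipat,
and Xie \cite[Lemma~9]{MSTX}. Bhaskara, Mahabadi, and Vakilian
\cite[Lemma~3.4 and Corollary~3.9]{BMV} derive it, with a tolerance, from a
rank-two swap formula, and they pass to the $\ell_1$-norm as we do. Our
proof of it shortens that of \cite[Lemma~8]{FL}. We enlarge the chosen set
by one column, as they do, but we read the coefficients off the projector of
the enlarged set, so that nothing has to be converted back. The projector
identities involved are familiar from regression diagnostics \cite{HW}.
Finally, the observation that projecting the rows of $H$ onto the range of
$A$ does not lengthen them underlies \cite[Section~3]{PFLX24}.

The main change is the elimination~\eqref{eq:elim}, a primal counterpart of
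the dual-feasibility arguments in \cite{XFLP,PFLX25,FL}. It exhibits a
row-sparse inverse of small norm instead of inferring that one exists. It
applies to every generalized inverse, so no property of minimizers is
needed.

\medskip\noindent\textbf{Notation.} We keep the notation of \cite{FL}. Put
$N:=\{1,\ldots,n\}$. Row $i$ of a matrix $W$ is $W_{i\cdot}$, and
$\norm{W}_{2,1}:=\sum_i\norm{W_{i\cdot}}_2$. Column $j$ of $R$ is $r_j$, and
$R_K$ consists of the columns indexed by $K\subseteq N$. A matrix or column
vector is \emph{supported on} $K$ when all its other rows vanish. We write
$K+l$ and $K-j$ for adding and deleting an index, and $e_l$ for a standard
unit vector.

\section{The support-restricted problem and local maximizers}\label{sec:def}

This section contains only definitions. Write $A=U_1R$, where
$U_1\in\R^{m\times r}$ has orthonormal columns and $R\in\R^{r\times n}$ has
rank $r$. For $K\subseteq N$, the squared volume is
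$\vol(K):=\det(R_KR_K^\top)$. When $\vol(K)>0$, we compare
\begin{align}
  z^*&:=\min\{\norm{H}_{2,1}:\ H\in\R^{n\times m},\ AHA=A\},
    \label{eq:zstar}\\
  z(K)&:=\min\{\norm{X}_{2,1}:\ X\in\R^{n\times r}\text{ supported on }K,\
    RX=I_r\}.\label{eq:zK}
\end{align}
Each problem minimizes a norm over a nonempty affine set, so both minima are
attained. The ratio $z(K)/z^*$ is the \emph{loss}. In \cite{FL} the
factorization comes from a singular-value decomposition. Any other choice
multiplies $R$ on the left by an orthogonal matrix, and changes neither
$\vol$ nor $z(K)$.

\begin{defi}[{\cite[Definition~6]{FL}}]\label{def:loc}
  For $\epsilon\ge0$, call $K\subseteq N$ a \emph{$(1+\epsilon)$-local
  maximizer} when $\vol(K)>0$ and $\vol(K-j+l)\le(1+\epsilon)\vol(K)$
  whenever $j\in K$ and $l\notin K$.
\end{defi}

\section{Null vectors and the elimination of rows}\label{sec:proof}

\begin{lemm}[{cf.\ \cite{MO,MSTX,BMV,FL}}]\label{lem:null}
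  Let $K$ be a $(1+\epsilon)$-local maximizer of size $k$, and let
  $l\notin K$. There is a vector $y\in\R^n$, supported on $K+l$, with
  \[
    Ry=0,\qquad y_l=1,\qquad
    \sum_{j\in K}y_j^2\le\frac{r+\epsilon k}{k-r+1}.
  \]
\end{lemm}

\begin{proof}
  Put $L:=K+l$. As $R_K$ has rank $r$, the matrix $G:=R_LR_L^\top$ is
  invertible. Let $P:=I-R_L^\top G^{-1}R_L$, indexed by $L$, be the
  orthogonal projector onto the null space of $R_L$, which has dimension
  $k-r+1$. Because $\det(I-uv^\top)=1-v^\top u$, each $j\in L$ has
  \[
    \vol(L-j)=\det(G-r_jr_j^\top)=(1-r_j^\top G^{-1}r_j)\det G
    =P_{jj}\det G .
  \]
  So Definition~\ref{def:loc} says that $P_{ll}>0$ and that
  $P_{jj}\le(1+\epsilon)P_{ll}$ for $j\in K$. Summing the diagonal,
  \begin{equation}\label{eq:trace}
    k-r+1=\tr P\le(k+1+\epsilon k)\,P_{ll}.
  \end{equation}
  Let $y$ be $Pe_l/P_{ll}$, extended by zeros. Then $Ry=0$ and $y_l=1$.
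  Since $\norm{Pe_l}_2^2=P_{ll}$, we have $\sum_{j\in K}y_j^2=1/P_{ll}-1$,
  and \eqref{eq:trace} gives the bound.
\end{proof}

\begin{theo}[{Fampa and Lee \cite[Theorem~9]{FL}}]\label{thm:main}
  Suppose that $r\le k<n$, that $\epsilon\ge0$, and that $K$ is a
  $(1+\epsilon)$-local maximizer of size $k$. If $\hat X$ is optimal
  for~\eqref{eq:zK}, then $\hat H:=\hat XU_1^\top$ satisfies
  \textup{(P1)--(P3)}, has at most $k$ nonzero rows, and has
  \[
    \norm{\hat H}_{2,1}=z(K)\le\sqrt{\frac{k(r+\epsilon k)}{k-r+1}}\;z^* .
  \]
\end{theo}

\begin{proof}
  We have $A\hat H=U_1U_1^\top$, which gives (P1)--(P3) at once, and the
  rows of $\hat H$ have the same lengths as those of $\hat X$. It remains to
  bound $z(K)$.

  Let $H$ be any generalized inverse of $A$, and put $Z:=HU_1$, so that
  $\norm{Z_{i\cdot}}_2\le\norm{H_{i\cdot}}_2$ for all $i$. Equation (P1)
  reads $U_1(RZ)R=U_1R$. Cancelling the rank-$r$ factors $U_1$ and $R$
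  leaves $RZ=I_r$.

  For $l\notin K$, let $y^l$ be the vector of Lemma~\ref{lem:null}. By the
  Cauchy--Schwarz inequality, $\sum_{j\in K}|y^l_j|\le\gamma$, with $\gamma$
  as in~\eqref{eq:gamma}. Set
  \begin{equation}\label{eq:elim}
    X:=Z-\sum_{l\notin K}y^l\,Z_{l\cdot}\,.
  \end{equation}
  Term $l$ clears row $l$ and touches no other row outside $K$, and
  $RX=RZ=I_r$. Thus $X$ is feasible for~\eqref{eq:zK}. By the triangle
  inequality and $\gamma\ge1$,
  \[
    z(K)\le\norm{X}_{2,1}
    \le\sum_{j\in K}\norm{Z_{j\cdot}}_2
      +\sum_{l\notin K}\Big(\sum_{j\in K}|y^l_j|\Big)\norm{Z_{l\cdot}}_2
    \le\gamma\norm{H}_{2,1}.
  \]
  Minimizing over $H$ gives $z(K)\le\gamma z^*$.
\end{proof}

\begin{rema}[Other norms on the rows]\label{rem:norms}
  For a norm $\mu$ on $\R^m$, put $\norm{H}_\mu:=\sum_i\mu(H_{i\cdot})$. If
  $H$ satisfies (P1) and (P3), then $AH$ is a symmetric idempotent with the
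  same range as $A$, so
  \begin{equation}\label{eq:AH}
    AH=U_1U_1^\top.
  \end{equation}
  If $H$ also satisfies (P2), then $H=HAH=ZU_1^\top$, and \eqref{eq:elim}
  becomes $XU_1^\top=H-\sum_{l\notin K}y^lH_{l\cdot}$. The same triangle
  inequality gives $\norm{XU_1^\top}_\mu\le\gamma\norm{H}_\mu$. This is the
  extension of the guarantee to all row norms in \cite[Theorem~24]{FL}.
\end{rema}

\section{Two by-products}\label{sec:by}

\subsection{A closed form for fewer than $2r$ rows}

Let $H_K$ have $R_K^\dagger U_1^\top$, the pseudoinverse of the chosen
columns of $A$, in the rows $K$, and zeros in the other rows. Since
$R_KR_K^\dagger=I_r$, it satisfies (P1)--(P3), just as $\hat H$ does.

\begin{prop}\label{prop:closed}
  In the setting of Theorem~\ref{thm:main}, suppose that $k<2r$. Then
  $\norm{H_K}_\mu\le\gamma\norm{H}_\mu$ for every norm $\mu$ on $\R^m$ and
  every ah-symmetric generalized inverse $H$ of $A$, reflexive or not.
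\end{prop}

\begin{proof}
  Let $c^l$ be column $l$ of $H_KA$. By~\eqref{eq:AH},
  \[
    H_K=H_KAH=\sum_{l\in N}c^lH_{l\cdot}\,.
  \]
  The vector $c^l$ is $R_K^\dagger r_l$ extended by zeros, so it is the
  shortest solution of $Rc=r_l$ supported on $K$. One such solution is $e_l$
  if $l\in K$, and $e_l-y^l$ if $l\notin K$. Hence
  $\norm{c^l}_2^2\le\max\{1,\gamma^2/k\}$, and the maximum is $\gamma^2/k$
  because $k-r+1\le r$. So $\norm{c^l}_1\le\gamma$ for every $l\in N$, and
  the triangle inequality finishes the proof.
\end{proof}

\subsection{Sharpness of the factor}

Inequality~\eqref{eq:trace} with $\epsilon=0$ is an equality when $P$ has
constant diagonal. The Cauchy--Schwarz step is an equality when the
off-diagonal entries of $P$ have constant absolute value. This points to
\emph{equiangular tight frames}: matrices $V\in\R^{r\times n}$ with unit
columns $v_j$ such that $VV^\top=(n/r)I_r$ and $|v_i^\top v_j|$ has the same
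value $\omega$ for all $i\ne j$.

\begin{prop}\label{prop:sharp}
  Let $k\ge r$ and $n=k+1$, and suppose that an equiangular tight frame
  $V\in\R^{r\times n}$ exists. For every $t>0$ there is a rank-$r$ matrix
  $A\in\R^{r\times n}$ for which $K:=\{1,\ldots,k\}$ maximizes $\vol$ over
  all $k$-subsets and
  \[
    \frac{z(K)}{z^*}\ge\frac{1+t}{1+rt}\,\sqrt{\frac{kr}{k-r+1}}\,.
  \]
\end{prop}

\begin{proof}
  From $1+k\omega^2=\norm{V^\top v_n}_2^2=n/r$ we get
  $1/\omega=\sqrt{kr/(k-r+1)}$. Put $S:=v_nv_n^\top+tI_r$ and $A:=S^{-1}V$,
  and take $U_1=I_r$ and $R=A$. The number
  $\vol(N-j)=\det(S)^{-2}\det\big((n/r)I_r-v_jv_j^\top\big)$ is positive and
  independent of $j$, so $K$ is a maximizer.

  The equation $AX=I_r$ means $VX=S$. One solution is
  $e_nv_n^\top+(rt/n)V^\top$, so $z^*\le1+rt$. Every solution supported on
  $K$ has
  \[
    1+t=v_n^\top VXv_n=\sum_{j\in K}(v_n^\top v_j)(X_{j\cdot}v_n)
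    \le\omega\norm{X}_{2,1},
  \]
  so $z(K)\ge(1+t)/\omega$.
\end{proof}

Letting $t\to0$ shows that, for these pairs $(r,k)$ and $\epsilon=0$, the
factor $\gamma$ cannot be lowered. It is the reciprocal of the Welch bound
\cite{Welch} for $k+1$ vectors. The last display adapts the coherence
estimate of \cite[Theorem~3.8]{BMV} and \cite[Proposition~18]{FL}; the
matrix $S$ is what makes it a bound on the loss itself. For $k=r$ the
regular simplex is such a frame, and we recover the tightness known from
\cite[Remark~15]{PFLX25}.

\begin{exam}\label{ex:had}
  We use a classical family of symmetric Hadamard matrices with constant
  diagonal (see \cite{GS}). Let $J_4$ be the $4\times4$ matrix of ones, let
  $q:=2^s$ with $s\ge1$, and let $W$ be the $s$-fold Kronecker power of
  $2I_4-J_4$. Then $W$ is symmetric of order $q^2$, with entries $\pm1$,
  unit diagonal, and $W^2=q^2I$. So $(I-W/q)/2$ is an orthogonal projector
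  of rank $r:=q(q-1)/2$. Write it as $Q^\top Q$ with $QQ^\top=I_r$. The
  columns of $Q$ have equal lengths and pairwise inner products $\pm1/(2q)$,
  so after scaling they form an equiangular tight frame with $k=q^2-1\ge2r$.
  By Proposition~\ref{prop:sharp}, the loss of a global volume maximizer can
  be arbitrarily close to $\sqrt{kr/(k-r+1)}=q-1>\sqrt{2r}-1$.
\end{exam}

\section{Concluding remarks}

The proof accounts for each part of $\gamma$. The denominator $k-r+1$ is the
nullity of $k+1$ columns, the numerator $r+\epsilon k$ is the excess of
$k+1+\epsilon k$ over that nullity, and the factor $k$ comes from the
Cauchy--Schwarz inequality.

Two questions are not settled here. For $k\ge2r$, the proof of
Proposition~\ref{prop:closed} gives only the factor $\max\{\gamma,\sqrt k\}$,
and we do not know whether some ah-symmetric reflexive generalized inverse
supported on $K$ always achieves $\gamma$ against that benchmark. We also do
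not determine the worst-case loss for pairs $(r,k)$ that admit no
equiangular tight frame.

\end{document}
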